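# The Computational Cutoff of Guessing Box Facets: Polytope Structure and Exact ML Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the linear programming (LP) decoder returns a fractional vertex, one can guess a facet $x_i=0$ or $x_i=1$, solve again, and continue until the maximum likelihood (ML) codeword is certified. Earlier guarantees for this procedure count the vertices that beat the ML codeword. We first show that regular codes with expansion above $1/2$ and degrees $3\le d_v\le d_c-2$ have exponentially many vertices of sublinear pseudoweight, answering a question of Dimakis, Gohari and Wainwright. We then bound every moment of the number of LPs without counting vertices. The bound holds at finite length for every parity-check matrix, every symmetric channel with finite log-likelihood ratios, and every rule for choosing $i$.

For regular codes of fixed rate, large degree and logarithmic girth, we locate a cutoff like that of sequential decoding. The $\rho$-th moment tends to one if the channel's conditional Rényi entropy of order $1/(1+\rho)$ is at most $c/d_c$. If this entropy is at least $C\ln^2 d_c/d_c$, the moment is exponential for every rule on almost every such code, provided the channel has no erasures and its Bhattacharyya parameter is below a constant. On the Gaussian channel, exact ML decoding of these codes thus takes $1+o(1)$ LPs on average, at an SNR whose gap in decibels to the LP threshold vanishes as $d_c$ grows.

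## I. Introduction

Low-density parity-check (LDPC) codes [1] are normally decoded by suboptimal algorithms. Among these, the LP decoder of Feldman, Wainwright and Karger [2] has a special feature: an integral output is certainly an ML codeword. Its failures can be repaired by restricting the LP to facets of its polytope, and repeating this gives an exact ML decoder. The cost of doing so is less clear. On the additive white Gaussian noise (AWGN) channel, LP decoding of a regular code of positive design rate fails with probability $e^{-o(n)}$ [3], while a single repair may take time $e^{\Theta(n)}$. Knowing that failures are rare therefore says nothing about the average work.

**Previous work:** Facet guessing is due to Dimakis and Wainwright [4]. With Gohari [5], they showed that on expander codes it overcomes polynomially many vertices more likely than the ML codeword, and they asked how many vertices have sublinear pseudoweight. Lindgren, Dimakis and Klivans [6] bounded the work of recursive guessing, that is, branch-and-bound, by the number of such better vertices for every 0/1 program. Exact decoders of this kind perform well in experiments [7]. The probabilistic analyses of branch-and-bound in [8], [9] are exponential in the number of constraints. A recent preprint [10] gives a different exact decoder for general quantum LDPC codes, with linear expected time at low error rates $p$ and a running-time tail exponent of order $\log(1/p)$.

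Our model is the theory of sequential decoding [11], [12]. There the boundary for the $\rho$-th moment of the work is $H_\rho=(1-R)\ln2$, where $R$ is the rate and $H_\rho$ is a conditional Rényi entropy of the channel.

**Our contributions:** We develop a counterpart of that theory for guessing box facets. Proposition 1 answers the question of [5] for $3\le d_v\le d_c-2$. Theorem 1 bounds the moments of the number $T$ of LPs by the performance of *plain* LP decoding under an auxiliary noise. For the first moment it reads

$$
\mathbb E\,T\le 1+7n\,(e^{\Gamma_1}-1),\qquad 
\Gamma_1=\mathbb E\max_{x\in\mathcal P}\sum_i (z_i+\ln Z)\,x_i. \tag{1}
$$

Here $\mathcal P$ is the relaxed polytope, $Z$ is the Bhattacharyya parameter, and the $z_i$ are independent logistic variables.

Theorem 2 is our main result. For almost all regular codes of fixed rate, large degree and logarithmic girth, and under the channel conditions in the abstract, it places the boundary at $H_\rho=1/d_c$ up to a factor $O(\ln^2 d_c)$. The upper bound holds for the worst guessing rule and the lower bound for the best. Corollary 1 deduces the exact large-degree limit of the critical moment on the AWGN channel and the binary symmetric channel (BSC).

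## II. Background

Consider a binary linear code whose Tanner graph has $n$ bits, and let $N(j)$ be the set of bits in check $j$.

**Relaxed polytope:** The polytope $\mathcal P$ consists of the $x\in[0,1]^n$ satisfying the forbidden set inequalities

$$
\sum_{i\in O}(1-x_i)+\sum_{i\in N(j)\setminus O}x_i\ge1 \tag{2}
$$

for all checks $j$ and all $O\subseteq N(j)$ of odd size. Equivalently, the restriction of $x$ to each check is a mixture of even-weight binary vectors [2]. The inequalities active at $0$ define the cone

$$
x_i\ge0,\qquad x_i\le\sum_{i'\in N(j)\setminus\{i\}}x_{i'}\quad(i\in N(j)). \tag{3}
$$

Every nonzero vertex has a coordinate at least $1/2$. Otherwise all its active inequalities would also be active at $0$.

**Channel:** The channel $W$ is memoryless, binary-input and output-symmetric, with finite log-likelihood ratios $\gamma_i=\ln\frac{W(y_i|0)}{W(y_i|1)}$. The *cost* of $x$ is $\langle\gamma,x\rangle$, and ML decoding minimizes it over codewords.

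Reflecting the coordinates in the support of a codeword preserves $\mathcal P$ [2]. Since our results cover every guessing rule, we may assume that $0$ is sent. The $\gamma_i$ are then i.i.d., with $\mathbb Ee^{-\gamma_i}=1$ and

$$
\Pr(\gamma_i<0\mid|\gamma_i|=r)=p(r):=1/(1+e^r)\qquad(r>0).
$$

Fix $\rho>0$, put $\tau=1/(1+\rho)$, and define

$$
\kappa(s)=\mathbb E(1+e^{s-\tau\gamma_1})^\rho-1,\qquad \varphi(s)=\tfrac1\rho\ln(1+\kappa(s)),\qquad H_\rho=\varphi(0).
$$

Then $H_\rho$ is Arimoto's conditional entropy of order $\tau$, which equals $\ln2-E_0(\rho)/\rho$ in Gallager's notation. In particular $H_1=\ln(1+Z)$, where $Z=\mathbb Ee^{-\gamma_1/2}$.

**Auxiliary noise:** The function $\varphi$ is convex and vanishes at $-\infty$, and its derivative increases from $0$ to $1$. Hence there is a random variable $\eta$ with

$$
\Pr(\eta>-s)=\varphi'(s),\qquad \mathbb E(\eta+s)^+=\varphi(s). \tag{4}
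$$

With independent copies $\eta_i$, set

$$
h(u)=\max_{x\in\mathcal P}\langle u,x\rangle,\qquad \Gamma_\rho=\mathbb E\,h(\eta_1,\dots,\eta_n).
$$

Thus $\Gamma_\rho$ is the mean amount by which the LP optimum beats the transmitted word when the costs are $-\eta_i$.

A *logistic* variable $z$ has $\Pr(z>t)=1/(1+e^t)$. It has mean zero and satisfies

$$
\mathbb E\max(u,v+z)=\ln(e^u+e^v). \tag{5}
$$

For $\rho=1$ we have $\varphi(s)=\ln(1+Ze^s)$, so $\eta$ is distributed as $z+\ln Z$.

## III. Structure of the relaxed polytope

### A. Number of light pseudocodewords

**Definition 1.** A $(d_v,d_c)$-regular graph is an $(\alpha,\delta)$-*expander* if each set $S$ of at most $\alpha n$ bits meets at least $\delta d_v|S|$ checks. The *pseudoweight* of $x\ne0$ is $\|x\|_1^2/\|x\|_2^2$.

**Proposition 1.** *Fix $\alpha>0$, $\delta>1/2$ and $3\le d_v\le d_c-2$. For an $(\alpha,\delta)$-expander, $\mathcal P$ has $e^{\Omega(n)}$ fractional vertices adjacent to $0$ with pseudoweight $O(n^\beta)$, where*

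$$
\beta=2-\frac{2\ln(d_c-2)}{\ln\Delta}<1,\qquad \Delta=(d_v-1)(d_c-1).
$$

*Proof:* We have $\beta<1$ because $\Delta\le(d_c-2)^2-1$. Mark each bit independently with probability $1/2$. Let $S$ be the set of marked bits that share no check with another marked bit. Each check contains at most one bit of $S$.

We apply the canonical completion of [3] after deleting $S$. Choose $i_0\notin S$. Set $x_i=(d_c-2)^{-\ell}$ if a shortest path from $i_0$ to $i$ avoiding $S$ uses $\ell$ checks, and set $x_i=0$ if there is no such path. Then $x$ satisfies (3) and vanishes on $S$. At most $2\Delta^\ell$ bits lie at level $\ell$, so splitting the sum at $\ell=\lceil\log_\Delta n\rceil$ gives $\|x\|_1=O(n^{\beta/2})$.

The vector $x$ is a positive combination of vertices adjacent to $0$, all vanishing on $S$. One of them, $v$, has $\|v\|_1/v_{i_0}\le\|x\|_1$, and hence pseudoweight $O(n^\beta)$.

By (3), no check meets the support of a point of $\mathcal P$ exactly once. As in [4], expansion then forces every nonzero point to have support larger than $\alpha n$. In particular, $v$ is fractional for large $n$.

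Let $D=1+d_v(d_c-1)$. Whether $i\in S$ depends on at most $D$ marks. Any set of $\alpha n$ bits contains $\alpha n/D^2$ bits for which these sets of marks are disjoint. So a fixed nonzero vertex vanishes on $S$ with probability at most $(1-2^{-D})^{\alpha n/D^2}$. Since some vertex of the required kind always vanishes on $S$, there must be exponentially many. ∎

On the AWGN channel, each of these vertices beats the transmitted word with probability $e^{-O(n^\beta)}$. The expected number of vertices that do so is therefore exponential at every SNR. We count faces instead.

### B. Number of competitive faces

**Definition 2.** A *guessing tree* has root $\mathcal P$. Each internal node $F$ has children $F\cap\{x_i=0\}$ and $F\cap\{x_i=1\}$, for some coordinate $i$ not guessed above $F$. The tree is *competitive* if each internal node contains a nonzero vertex of cost at most $0$.

**Theorem 1.** *For any Tanner graph and any $\rho>0$, let $T$ be the number of nodes of a competitive tree, chosen arbitrarily as a function of $\gamma$. Then*

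$$
\mathbb E(T-1)^\rho\le\frac{(2n)^\rho}{1-2^{-\rho/2}}\,\big(e^{\rho\Gamma_\rho}-1\big).
$$

*Proof:* Put $\xi=-\tau\gamma$ and $\Psi(\xi)=\mathbb E_z h(\xi+z)\ge0$, where $z$ has independent logistic entries. Let $L$ be the number of internal nodes with no internal child. Every internal node lies on the path from the root to one of these, so $T-1\le2nL$.

We need two lemmas. The first adapts to trees of faces the random-weight bounds on counting due to Barvinok and Samorodnitsky [13] and Hazan and Jaakkola [14].

**Lemma 1.** *For every $\gamma$, we have $L\le e^{\Psi(\xi)}$.*

*Proof:* Fix $\gamma$ and the tree, and let $\Psi_F=\mathbb E_z\max_{x\in F}\langle\xi+z,x\rangle$. At an internal node, $\Psi_F\ge\max_{x\in F}\langle\xi,x\rangle\ge0$. Also, $\Psi_F$ is monotone under inclusion.

Suppose that $F$ is split on coordinate $i$ into nonempty faces $F_0,F_1$. The quantities

$$
V_0=\max_{x\in F_0}\langle\xi+z,x\rangle,\qquad V_1=\max_{x\in F_1}\langle\xi+z,x\rangle-z_i
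$$

do not depend on $z_i$. By (5) and Jensen's inequality,

$$
\Psi_F\ge\mathbb E\max(V_0,V_1+z_i)=\mathbb E\ln(e^{V_0}+e^{V_1})\ge\ln\big(e^{\Psi_{F_0}}+e^{\Psi_{F_1}}\big).
$$

Induction up the tree proves the claim. ∎

The second lemma turns an exponential moment into an ordinary expectation, as Vitale's inequality [15] does for Gaussian processes.

**Lemma 2.** $\mathbb E\,e^{\rho\Psi(\xi)}\le e^{\rho\Gamma_\rho}$.

*Proof:* Let $f:\mathbb R\to[0,\infty)$ be convex with slopes in $[0,1]$. Then $f(u)=f(-\infty)+\int(u+s)^+\,d\mu(s)$ for a measure $\mu$ of mass at most one. By (5),

$$
\mathbb E_{z_1}f(\xi_1+z_1)=f(-\infty)+\int\ln(1+e^{\xi_1+s})\,d\mu(s).
$$

Hölder's inequality gives $\ln\mathbb E\exp\int X_s\,d\mu\le\int\ln\mathbb Ee^{X_s}\,d\mu$ for nonnegative random variables $X_s$. Together with (4), this yields

$$
\frac1\rho\ln\mathbb E_{\xi_1}\exp\big(\rho\,\mathbb E_{z_1}f(\xi_1+z_1)\big)\le f(-\infty)+\int\varphi\,d\mu=\mathbb Ef(\eta). \tag{6}
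$$

For $0\le k\le n$, define

$$
G_k=\mathbb E_\xi\exp\big(\rho\,\mathbb E_{z,\eta}\,h(\xi_1+z_1,\dots,\xi_k+z_k,\eta_{k+1},\dots,\eta_n)\big).
$$

Fix $\xi_1,\dots,\xi_{k-1}$, and regard $h$, averaged over the remaining variables in the other coordinates, as a function of its $k$-th argument. Because $0\in\mathcal P\subseteq[0,1]^n$, this function is nonnegative and convex with slopes in $[0,1]$. So (6) gives $G_k\le G_{k-1}$. The lemma is the resulting inequality $G_n\le G_0$. ∎

To finish, suppose that $L\ge1$. Then some vertex $x$ has $\langle\xi,x\rangle\ge0$ and a coordinate $x_i\ge1/2$. Hence

$$
\Psi\ge\mathbb E\langle z,x\rangle^+\ge x_i\,\mathbb Ez_i^+\ge\tfrac12\ln2.
$$

With Lemma 1, this gives $L^\rho\le(e^{\rho\Psi}-1)/(1-2^{-\rho/2})$, which also holds when $L=0$. Taking expectations and applying Lemma 2 proves the theorem. ∎

### C. Faces that survive many guesses

For the converse we need many ways of answering guesses without leaving a low-cost region of $\mathcal P$. Let the graph be regular, with $n\ge200d_c$. For a set $S$ of bits and a set $J$ of checks, let $N_S(J)$ be the neighbors of $J$ in $S$, and let $e(J,S)$ be the number of edges between them. Put

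$$
K=\Big\lfloor\frac n{200d_c}\Big\rfloor,\qquad k=\Big\lfloor\frac{|S|d_c}{16n}\Big\rfloor,\qquad f(J)=|N_S(J)|-\tfrac12e(J,S)-k|J|.
$$

**Definition 3.** The set $S$ is *robust* if $|S|\ge100n/d_c$ and $f(J)>|S|/4000$ whenever $K\le|J|\le2K$.

**Proposition 2.** *Let $S$ be robust, let $b$ be a binary vector supported on $S$, and let $w$ be an integer with $0\le w\le M:=\lfloor|S|/5000\rfloor$. Suppose that a node of a guessing tree is internal whenever it contains a point $x$ supported on $S$ with*

$$
\|x-b\|_1\le w+33n/d_c. \tag{7}
$$

*Then the tree has at least $\binom Mw$ nodes.*

*Proof:* We use a closure argument of the kind used for DPLL lower bounds [16]. For $I\subseteq S$ with $|I|\le|S|/4000$, put $f_I(J)=f(J)-|N_S(J)\cap I|$. Call $J$ *closed* for $I$ if it is inclusion-maximal subject to $|J|<K$ and $f_I(J)\le0$. Closed sets exist, and a closed set can be extended to a closed set whenever $I$ grows.

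Let $J$ be closed for $I$, and let $U=S\setminus(I\cup N_S(J))$. If $J'$ is nonempty, disjoint from $J$ and of size at most $K$, then $f_I(J\cup J')>0$ by maximality or robustness. Subtracting $f_I(J)\le0$ gives

$$
|N_U(J')|>\tfrac12e(J',S)+k|J'|.
$$

This has two consequences.

- (i) Every check outside $J$ has more than $k$ neighbors in $U$.
- (ii) Any $K$ or fewer checks outside $J$ are linearly independent over $GF(2)$ when restricted to $U$. Indeed, for each nonempty subset of them, some bit of $U$ lies in exactly one member.

*A walk down the tree.* Let $I$ be the set of bits of $S$ guessed so far. We maintain a closed set $J$, together with the following invariant: some binary vector supported on $S$ agrees with all answers and satisfies the checks in $J$. Initially the zero vector does.

A guess outside $S$ is answered by $0$. For a guess $i\in S$, first extend $J$, by a fixed rule, to a set $J^+$ closed for $I\cup\{i\}$. By (ii), the vector in the invariant can be corrected on $U$ to satisfy $J^+$. Call the step *free* if both values of $x_i$ are compatible with $J^+$ and the earlier answers. Otherwise the step is *forced*, and we give the compatible answer.

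Fix a string $\omega\in\{0,1\}^M$ of weight $w$. At the $r$-th free step answer $b_i\oplus\omega_r$, and stop after $M$ free steps.

Each forced step exhibits a combination of checks of $J^+$ whose restriction to $S$ contains $i$ and otherwise only earlier guesses. These combinations are linearly independent, so fewer than $K$ steps are forced. Thus $|I|\le M+K\le|S|/4000$ throughout, as required.

*Every visited node is internal.* The answers differ from $b$ in at most $w+K$ places. The bits of $S\setminus I$ must solve a consistent system of fewer than $K$ linear equations. So the vector in the invariant can be chosen to differ from $b$ in fewer than $K$ further places.

Now replace its coordinates in $U$ by $|b_i-1/k|$. The checks of $J$ are unaffected. By (i), every other check has more than $k$ coordinates at distance at least $1/k$ from both $0$ and $1$, so it satisfies (2). The resulting point lies in the current node. Its distance from $b$ is at most $w+2K+|S|/k\le w+33n/d_c$.

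The walk therefore completes all $M$ free steps, and different strings $\omega$ end at different nodes. ∎

## IV. Improved LP decoding

We analyze the recursive form of facet guessing considered in [6].

**Best-First Facet Guessing**

1. Solve the LP on $\mathcal P$, and start a list containing this face.
2. Remove a listed face $F$ of least optimal cost. If its optimal vertex is integral, output that vertex and stop.
3. Otherwise choose a coordinate $i$ not yet guessed in $F$. Solve the LP on $F\cap\{x_i=0\}$ and on $F\cap\{x_i=1\}$, list those that are nonempty, and return to Step 2.

**Remarks:** (a) A *rule* is any way of choosing $i$. It may depend on the whole received word and use unlimited computation. We write $T$ for the number of LPs solved.

(b) Every codeword always lies in a listed face, so the output is an ML codeword. A face of optimal cost below the ML cost is always split, and a face of optimal cost above it never is.

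(c) The ML cost is at most $0$, so the tree is competitive. Theorem 1 applies, and the case $\rho=1$ gives (1).

In the next statement, the degrees and the channel are fixed as $n\to\infty$.

**Theorem 2.** *Fix $\rho>0$.*

*(a) There is $c=c(\rho)>0$ with the following property. Consider $(d_v,d_c)$-regular graphs with $d_v\ge3$ and girth $\Omega(\log n)$. Suppose that either*

- *(i) $d_v\ge1+\log_2d_c$ and $H_\rho\le c/d_c$, or*
- *(ii) $\rho=1$, $Z<1/e$ and $e(d_c-1)Z\ln(1/Z)<1$.*

*Then every rule has $\mathbb ET^\rho\le1+\exp(-n^{\Omega(1)})$.*

*(b) For each $R\in(0,1)$ there are $C,d_0,Z_0>0$, depending only on $R$ and $\rho$, with the following property. Let $d_v=(1-R)d_c$ and $d_c\ge d_0$. Suppose that $\Pr(\gamma_1=0)=0$, $Z\le Z_0$ and*

$$
H_\rho\ge C\ln^2d_c/d_c.
$$

*Then, for all but a vanishing fraction of the regular graphs of girth greater than $g_n=\ln n/(4\ln d_c)$, every rule has $\mathbb ET^\rho\ge e^{\Omega(n)}$.*

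### A. Below the cutoff

We bound $\Gamma_\rho$ by the skinny-tree method of Koetter and Vontobel [17] and Arora, Daskalakis and Steurer [18].

**Lemma 3.** *For $\theta>0$, let $A=\mathbb E e^{\theta\max(\eta_1,\dots,\eta_{d_c-1})}$ and $B=\mathbb Ee^{\theta\eta}$. If $d_v\ge3$, the girth is $\Omega(\log n)$, and $(d_c-1)BA^{d_v-2}<1$, then $\Gamma_\rho\le\exp(-n^{\Omega(1)})$.*

*Proof:* Choose $\ell=\Omega(\log n)$ with $4\ell$ below the girth. A *skinny tree* starts at a root bit and grows for $\ell$ levels. From each current bit it enters every check except the one it came from, and selects one new bit in each. All skinny trees have the same number $N_\ell$ of bits. Let $Y_i$ be the largest sum of the $\eta$'s over a skinny tree rooted at $i$.

Fix $x\in\mathcal P$. At check $j$, represent $x$ by a random even subset, and pair up the elements of that subset. The probability $y^j_{ii'}$ that $i$ is paired with $i'$ is symmetric, and $\sum_{i'}y^j_{ii'}=x_i$.

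Give root $i$ weight $x_i$, and grow a random skinny tree by passing from $i$ through $j$ to $i'$ with probability $y^j_{ii'}/x_i$. By induction, the expected weight reaching $i'$ at level $r$ through any given one of its checks is $(d_v-1)^{r-1}x_{i'}$. Each bit $i'$ thus receives total weight $N_\ell x_{i'}$, and

$$
N_\ell\langle\eta,x\rangle\le\sum_ix_iY_i\le\sum_iY_i^+ .
$$

Consequently $\Gamma_\rho\le\theta^{-1}\sum_i\mathbb Ee^{\theta Y_i}$.

Let $X_r$ be the largest sum over $r$ levels hanging below one check, and let $A_r=\mathbb Ee^{\theta X_r}$. The girth makes different branches independent. Therefore

$$
A_1=A,\qquad A_{r+1}\le(d_c-1)BA_r^{d_v-1},\qquad \mathbb Ee^{\theta Y_i}=BA_\ell^{d_v}.
$$

With $B_*=((d_c-1)B)^{1/(d_v-2)}$, we get $B_*A_\ell\le(B_*A)^{(d_v-1)^{\ell-1}}$. Since $B_*A<1$, the claim follows. ∎

*Proof of Theorem 2(a):* We have $T^\rho-1\le2^\rho(T-1)^\rho$. By Theorem 1, it suffices to verify the condition of Lemma 3.

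In case (i), let $\rho_-=\min(1,\rho)$ and $\rho_+=\max(1,\rho)$. The function $g(y)=(1+y)^\rho-1$ satisfies $\rho_-g\le yg'\le\rho_+g$ for $y\ge0$. This follows from the convexity or concavity of $g$ and the identity $\rho g-yg'=\rho((1+y)^{\rho-1}-1)$. Hence $\rho_-\kappa\le\kappa'\le\rho_+\kappa$, and (4) gives $\Pr(\eta>-s)\le\kappa(s)/\rho_-$.

Take $\theta=\rho_-/2$ and $s_0=(\ln4)/\theta$. For $s\le s_0$ we have $\kappa(s)\le\kappa(s_0)e^{2\theta(s-s_0)}$. Therefore

$$
A\le e^{-\theta s_0}+\int_{-\infty}^{s_0}\theta e^{-\theta s}\,\frac{d_c\kappa(s)}{\rho_-}\,ds\le\frac14\Big(1+\frac{d_c\kappa(s_0)}{\rho_-}\Big).
$$

Since $\kappa(s_0)\le e^{\rho_+s_0}(e^{\rho H_\rho}-1)$, a small enough $c(\rho)$ gives $B\le A\le1/2$. The condition then follows from $d_v\ge1+\log_2d_c$.

In case (ii), take $\theta=1-1/\ln(1/Z)$. Then

$$
B=Z^\theta\frac{\pi\theta}{\sin\pi\theta}\le\frac{Z^\theta}{1-\theta}=eZ\ln(1/Z).
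$$

So $A\le(d_c-1)B<1$, and the condition again holds. ∎

Lemma 3 also gives explicit ranges for small degrees. For $(3,6)$ codes with $\rho=1$ and $\theta=1/2$, one has $A=315\pi\sqrt Z/256$ and $B=\pi\sqrt Z/2$. Hence $Z\le1/31$ suffices.

### B. Above the cutoff

We work in the configuration model, where the $nd_v$ bit sockets are matched uniformly to the check sockets. We use one known fact about its weight distribution [1], [19]:

**(W)** For each design rate $R$ there is $\omega_0>0$ such that, for all large $d_c$ and every fixed $\epsilon>0$, the expected number of codewords with weight in $[\epsilon n,\omega_0n]$ is $e^{-\Omega(n)}$.

**Lemma 4.** *The girth exceeds $g_n$ with probability $e^{-o(n)}$.*

*Proof:* Call a cycle short if its length is at most $g_n$. The expected number of edges on short cycles is $O(d_c^{g_n})=O(n^{1/4})$. So at least half of all configurations have at most $\sqrt n$ such edges.

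Take one such edge, and a second edge that lies on no short cycle and is at distance greater than $g_n$ from it. Exchange their check endpoints. This creates no short cycle, since one would imply either a short path between the two old edges or a short cycle through the second.

At most $\sqrt n$ exchanges therefore remove all short cycles. Each outcome arises from at most $(nd_v)^{2\sqrt n}$ configurations, which proves the lemma. ∎

Thus events of probability $e^{-\Omega(n)}$ remain exponentially unlikely after conditioning on the girth.

**Lemma 5.** *There is an absolute constant $C_0$ such that a fixed set $S$ with $|S|\ge C_0n\ln d_c/d_c$ is robust with probability $1-e^{-\Omega(n)}$.*

*Proof:* Fix $J$ with $K\le|J|\le2K$. For large $n$, the ratio $y=|J|d_c/n$ lies in $[1/201,1/100]$. The count $E=e(J,S)$ is hypergeometric with mean $y|S|$. It lies in $[y|S|/2,\,2y|S|]$ except with probability $2e^{-y|S|/8}$.

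Given such an $E$, expose the endpoints of these edges in turn. Each repeats an earlier bit with conditional probability at most $2y$. The probability of at least $E/4$ repeats is at most $2^E(2y)^{E/4}\le e^{-y|S|/8}$. Outside these events,

$$
f(J)\ge E/4-k|J|\ge y|S|/16>|S|/4000.
$$

There are $\exp(O(n\ln d_c/d_c))$ sets $J$, so a union bound finishes the proof. ∎

*Proof of Theorem 2(b):* We exhibit a noise event that is rare, but not rare enough to offset the size of the trees it forces.

*Choosing a reliability level.* Averaging over the sign of $\gamma_1$, with $r=|\gamma_1|$, gives

$$
\rho H_\rho\le\kappa(0)=\mathbb E\big[(1-p(r))(1+e^{-\tau r})^{1+\rho}\big]-1\le2^{1+\rho}\,\mathbb Ee^{-\tau r}.
$$

Values $r>(\ln d_c)/\tau$ contribute at most $1/d_c$ to the last expectation. Let $\lambda_t=\Pr(t-1<r\le t)$. Then some integer $1\le t\le\lceil(\ln d_c)/\tau\rceil$ satisfies

$$
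\lambda_te^{-\tau t}\ge C_1\ln d_c/d_c, \tag{8}
$$

where $C_1$ can be made as large as we wish by increasing $C$.

Set $Z_0=\omega_0/6$. Fix $\epsilon_0>0$ with $\epsilon_0<\tau\omega_0/2$ and $6000\epsilon_0\le e^{-12}$. Then take $C_1$ sufficiently large in terms of $\epsilon_0$, $\tau$ and $C_0$.

Let $\mathbf P$ be the law of $\gamma_1$. In each of two cases we define a law $\mathbf Q$, a set $S$ and an integer $w$. The $\gamma_i$ are now drawn independently from $\mathbf Q$, and $b$ is the indicator of the bits of $S$ with $\gamma_i<0$. The estimates below hold with probability tending to one, by the law of large numbers.

*Case $t\ge2$.* Put $u=\epsilon_0e^{-\tau t}$ and $\nu=\lambda_tu$. By (8), $\nu\ge200t/d_c$. The law $\mathbf Q$ agrees with $\mathbf P$, except that given $r\in(t-1,t]$ the sign is negative with probability $\max(u,p(r))$. Since $p(r)\ge e^{-t}/2$ on this interval,

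$$
D(\mathbf Q\|\mathbf P)\le\nu\ln^+(2ue^t)\le\nu(1-\tau)t. \tag{9}
$$

Let $S=\{i:t-1<|\gamma_i|\le t\}$ and $w=\lfloor(1-\frac3{2t})\nu n\rfloor$. Every $x\in\mathcal P$ supported on $S$ and satisfying (7) has

$$
\langle\gamma,x\rangle\le\langle\gamma,b\rangle+t\|x-b\|_1\le-(t-1)\nu n+tw+\frac{33tn}{d_c}+o(n)\le-\frac{\nu n}4 .
$$

Also $M/w\ge1/(6000u)\ge e^{\tau t+12}$, so

$$
\ln\binom Mw\ge w(\tau t+12)\ge\nu n(\tau t+1). \tag{10}
$$

*Case $t=1$.* Let $\mathbf Q=\mathbf P$, $S=\{i:-1\le\gamma_i<0\}$ and $w=\lfloor M/2\rfloor$. Then $|S|\ge\lambda_1n/4$ and $\binom Mw=e^{\Omega(n)}$. Every $x\in\mathcal P$ supported on $S$ and satisfying (7) has $\|x\|_1\ge|S|/2$. For a small constant $r_0>0$, at most $|S|/4$ bits of $S$ have $|\gamma_i|<r_0$. So $x$ has cost at most $-r_0|S|/4$.

*The ML cost.* In both cases, the points just described have cost at most $-\zeta n$ for a constant $\zeta>0$. We claim that every codeword costs more.

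Write $\gamma_i^-=\max(-\gamma_i,0)$. Under $\mathbf P$ we have $\Pr(\gamma_1<1)+\mathbb E\gamma_1^-\le(\sqrt e+1)Z\le\omega_0/2$. Passing to $\mathbf Q$ adds at most $\epsilon_0(1+t)e^{-\tau t}\le\epsilon_0/\tau<\omega_0/2$. Hence every binary word of weight above $\omega_0n$ has positive cost.

Since $\gamma_1^-$ is integrable, there is $\epsilon>0$ such that every word of weight below $\epsilon n$ costs more than $-\zeta n$. The remaining weights are excluded by (W) and Lemma 4.

*Conclusion.* The set $S$ is independent of the graph. By (8) and Lemmas 4 and 5, it is robust with probability tending to one. Remark (b) and Proposition 2 then give $T\ge\binom Mw$ for every rule.

By Markov's inequality, for almost every graph all these estimates hold on an event of $\mathbf Q^n$-probability at least $1/2$. The log-likelihood ratio of $\mathbf Q^n$ to $\mathbf P^n$ concentrates at $nD(\mathbf Q\|\mathbf P)$. So this event has $\mathbf P^n$-probability at least $\exp(-nD(\mathbf Q\|\mathbf P)-o(n))$.

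For $t=1$ the divergence is zero, and we are done. For $t\ge2$, we combine (9), (10) and the identity $\rho\tau=1-\tau$ to obtain

$$
\mathbb ET^\rho\ge\exp\big(\rho\nu n(\tau t+1)-\nu n(1-\tau)t-o(n)\big)=e^{\rho\nu n-o(n)}.\qquad∎
$$

### C. The critical moment

Consider the AWGN channel with inputs $\pm1$ and $1/(2\sigma^2)=a\ln d_c$, and the BSC with crossover probability $d_c^{-a}$. Put $\rho^*=0$ for $0<a<1$. For $a>1$, put

$$
\rho^*=\big(\sqrt a+\sqrt{a-1}\big)^2\ \ \text{(AWGN)},\qquad \rho^*=a-1\ \ \text{(BSC)}.
$$

**Corollary 1.** *Fix the design rate $R\in(0,1)$, a positive $a\ne1$, and a positive $\rho\ne\rho^*$. For all large $d_c$, almost all regular graphs of girth greater than $g_n$, and every rule, $\mathbb ET^\rho\to1$ if $\rho<\rho^*$, while $\mathbb ET^\rho\ge e^{\Omega(n)}$ if $\rho>\rho^*$.*

*Proof:* On both channels $Z\to0$ as $d_c\to\infty$, so by Theorem 2 it suffices to estimate $H_\rho$. On the BSC with crossover probability $p$,

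$$
\kappa(0)=(p^\tau+(1-p)^\tau)^{1+\rho}-1=\Theta\big(d_c^{-a/(1+\rho)}\big).
$$

On the AWGN channel, $\mathbb Ee^{-s\gamma_1}=d_c^{-4as(1-s)}$. For $\rho\ge1$, the inequalities $y\le(1+y)^\rho-1\le2^\rho(y+y^\rho)$ give

$$
H_\rho=\Theta\big(d_c^{-4a\rho/(1+\rho)^2}\big).
$$

When $a>1$, the larger root of $4a\rho=(1+\rho)^2$ is $\rho^*>1$, and moments with $\rho<1$ are dominated by the first. When $a<1$, we use $\kappa(0)\ge(2^\rho-1)\Pr(\gamma_1<0)=d_c^{-a+o(1)}$. ∎

For $a<1$ and large $d_c$, plain LP decoding fails on both channels. Indeed, the vector equal to $1$ where $\gamma_i<0$ and to $1/(d_c-1)$ elsewhere satisfies (3) and has negative cost with high probability [20].

The two channels therefore behave differently. On the AWGN channel, the expected work drops to $1+o(1)$ LPs at the same value $a=1$ at which LP decoding begins to succeed. On the BSC with $1<a<2$, a single LP almost always suffices, yet the expected work is exponential for every rule.

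## V. Discussion

We have shown that the work of guessing box facets is controlled by plain LP decoding under an auxiliary noise, even though light pseudocodewords can be exponentially numerous. For typical regular codes of large degree and logarithmic girth, the Rényi entropy that governs sequential decoding also governs this decoder, with $1/d_c$ in place of the redundancy up to logarithmic factors. Below the cutoff, the decoder has exactly the ML error probability at an average cost of $1+o(1)$ LPs.

The two parts of Theorem 2 differ by a factor of order $\ln^2d_c$, and we have not determined the cutoff for small degrees such as $(3,6)$. The lower bound also covers box facets only. Whether guessing forbidden set facets can move the cutoff remains open.

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, 2005.

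[3] R. Koetter and P. O. Vontobel, "Graph-covers and iterative decoding of finite length codes," *Int. Symp. Turbo Codes*, 2003.

[4] A. G. Dimakis and M. J. Wainwright, "Guessing facets: Polytope structure and improved LP decoder," *ISIT*, 2006.

[5] A. G. Dimakis, A. A. Gohari and M. J. Wainwright, "Guessing facets: Polytope structure and improved LP decoding," arXiv:0709.3915.

[6] E. M. Lindgren, A. G. Dimakis and A. Klivans, "Exact MAP inference by avoiding fractional vertices," arXiv:1703.02689.

[7] S. C. Draper, J. S. Yedidia and Y. Wang, "ML decoding via mixed-integer adaptive linear programming," *ISIT*, 2007.

[8] S. S. Dey, Y. Dubey and M. Molinaro, "Branch-and-bound solves random binary IPs in polytime," arXiv:2007.15192.

[9] S. Borst, D. Dadush, S. Huiberts and S. Tiwari, "On the integrality gap of binary integer programs with Gaussian data," arXiv:2012.08346.

[10] "Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time," arXiv:2612.37329.

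[11] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, 1967.

[12] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, 1996.

[13] A. Barvinok and A. Samorodnitsky, "Random weighting, asymptotic counting, and inverse isoperimetry," arXiv:math/0302177.

[14] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," *ICML*, 2012.

[15] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, 1996.

[16] M. Alekhnovich, E. A. Hirsch and D. Itsykson, "Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas," *J. Automated Reasoning*, 2005.

[17] R. Koetter and P. O. Vontobel, "On the block error probability of LP decoding of LDPC codes," arXiv:cs/0602086.

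[18] S. Arora, C. Daskalakis and D. Steurer, "Message passing algorithms and improved LP decoding," *STOC*, 2009.

[19] D. Burshtein and G. Miller, "Asymptotic enumeration methods for analyzing LDPC codes," *IEEE Trans. Inf. Theory*, 2004.

[20] P. O. Vontobel and R. Koetter, "Bounds on the threshold of linear programming decoding," arXiv:cs/0602087.
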